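\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{The Minimax Rate of One-Way Personalized Federated Learning in D2D Wireless Networks with Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In server-free Personalized Federated Learning (PFL), a target client learns by listening to heterogeneous neighbors over device-to-device (D2D) links. The convergence theorems for the pFedWN protocol leave a constant error floor. The personalized optimization methods with a provable speedup require the neighbors to receive models in return. We determine what listening alone can achieve. We propose a protocol in which the neighbors broadcast gradients at random points and the target replays gradient descent on the packets it receives. For smooth strongly convex losses, its error has no floor. We prove a matching lower bound for all one-way protocols, with unequal noise levels and unequal heterogeneity. After a logarithmic burn-in, the two bounds differ by a factor depending only on the condition number, in every dimension $d$. They show that the neighbors' errors add in the $\ell_{(d+2)/(d+1)}$ norm, which yields rate-optimal aggregation weights. For non-convex losses we also remove the floor, with a nearly matching lower bound when the target has little data. Finally, $\Theta(d\log M)$ feedback bits are necessary and sufficient for linear speedup from $M$ equally noisy neighbors whose losses average to the target's and share its optimum.
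\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} lets devices train together without exchanging raw data. When the data are \emph{non-IID and unbalanced}, one global model can serve an individual device poorly, and PFL gives each device its own model. Ni, Ghazikor and Hashemi \cite{pfedwn} proposed pFedWN, a PFL protocol for D2D networks. A target client selects the neighbors with reliable links and mixes their models into its own. After $T$ rounds, their Theorem 1 bounds the squared error by $\mathcal O(\gamma^T)+A/(1-\gamma)$ for strongly convex losses. Their Theorem 2 bounds the average squared gradient by $\mathcal O(1/T)+C'$ for non-convex losses. Neither bound tends to zero.

The target can remove these floors by ignoring its neighbors, but then it gains nothing from them. It can gain by having the neighbors compute gradients at its own model \cite{chayti,even,phil,kis}, but this needs a return link in every round. In the protocol analyzed in \cite{pfedwn}, the neighbors never hear from the target, so one broadcast can serve every listener. We therefore ask: \emph{How accurately can a client learn from heterogeneous neighbors that never hear from it?}

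Let $r_m$ be the error that client $m$ reaches on its own problem, where $m=0$ is the target. Let $R_m$ measure how much neighbor $m$ differs from the target, and let $b(w)$ be the bias of the aggregation weights $w$. For strongly convex losses, we show that the optimal root mean square error has order $\min\{r_0,\Lambda\}$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{w\in\Delta_M}\Big\{b(w)+\big\|(w_ms_m)_{m=1}^M\big\|_{\frac{d+2}{d+1}}\Big\},
\qquad s_m=(R_m+r_m)^{\frac d{d+2}}\,r_m^{\frac2{d+2}},
\end{equation}
and $\Delta_M$ is the probability simplex. The paper makes four contributions.
\begin{itemize}
\item We give a one-way protocol with squared error $\mathcal O(\gamma^T)+\mathcal O(\min\{r_0^2,\kappa^2\Lambda^2\})$, where $\kappa$ is the condition number (Theorem~\ref{thm:sc}). It tolerates packet erasures, needs only finite noise variance, and assumes nothing about Hessians.
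\item For non-convex losses, we replace the floor $C'$ by a vanishing bound governed by the same $\Lambda$ (Theorem~\ref{thm:nc}).
\item We prove that every one-way protocol has worst-case squared error $\Omega(\min\{r_0^2,\Lambda^2\})$ (Theorem~\ref{thm:lb}). The constants in Theorems~\ref{thm:sc} and~\ref{thm:lb} hide no logarithms and no dependence on $d$.
\item We determine, up to constants, the number of feedback bits that restores linear speedup in a balanced network (Theorem~\ref{thm:fb}).
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the protocol and the theorems, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} lists what remains open. The proofs are in the appendices.

\section{Related Works}\label{sec:rel}
\textbf{Personalized Federated Learning.} Following \cite{marfoq}, pFedWN models the target's distribution as a mixture. Weighted gradient averaging was analyzed in \cite{chayti}, and Even et al.\ \cite{even} proved it sample-optimal when the heterogeneity is known. Recent methods adapt the weights during training \cite{phil,kis} or use control variates \cite{affpcl}. All of these exchange information in both directions throughout training. Statistical limits without communication constraints are studied in \cite{chen}. Chakraborty and Maity \cite{cm} show that the risk attainable with known heterogeneity cannot in general be attained without that knowledge. Like \cite{even}, we take bounds on the heterogeneity as given.

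\textbf{Learning with Limited Interaction.} For identical clients, averaging the local models once gives linear speedup under additional Hessian regularity \cite{zdw,spir}. Experiments in \cite{spir} show that it can fail without such regularity. High-dimensional lower bounds for few communication rounds appear in \cite{wood}. Tyurin \cite{tyurin} proves a downlink bottleneck for a class of compressed non-convex methods.

Two works are closest to ours, and both treat a single common loss. Duchi, Ruan and Yun \cite{dry} study batches of non-adaptive queries. The exponent $2/(d+2)$ for one batch, familiar from nonparametric regression, appears there. Salehkaleybar, Sharifnassab and Golestani \cite{mre} study one-shot learning with short messages, where each machine sees whole sample functions. Their bounds match up to logarithmic and dimension-dependent factors. We take from them the ideas of reporting gradients at random points near a local solution and of returning a point with small estimated gradient.

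In our setting the clients have different losses and noise levels, and each chooses its queries adaptively. To our knowledge, the rate \eqref{eq:Lambda}, its validity with dimension-free constants, and the lower bound in terms of feedback bits are new. We also use classical tools: confidence boosting \cite{ny}, duality between linear estimators and two-point bounds \cite{donoho}, Le Cam's method \cite{tsy}, shrinking quantizers \cite{tl}, and coloring to exploit side information \cite{davies}.

\section{System Model}\label{sec:model}
\subsection{D2D Learning Model}
Client $0$ is the target, and clients $1,\dots,M$ are its selected neighbors. Client $m$ has a loss $f_m:\R^d\to\R$. A query at $x$ returns a stochastic gradient $G_m(x)$, drawn with fresh independent randomness. There are $T\ge12$ rounds. As in \cite{pfedwn}, each neighbor makes one query per round and the target makes $E$.

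In pFedWN, each neighbor runs stochastic gradient descent (SGD) on its own loss. After its local steps, the target sets
\begin{equation}\label{eq:pfedwn}
\omega_0\leftarrow\alpha\omega_0+(1-\alpha)\textstyle\sum_mw_m\omega_m .
\end{equation}
We allow any query rules and any estimator at the target. Throughout, sums over $m$ run over the neighbors, $\Ball(x,r)$ is a closed Euclidean ball, and $C,c>0$ are universal constants that may change between lines.

\subsection{Channel and Feedback Model}
Each neighbor sends one packet per round. It arrives with known probability $q_m$, independently of everything else. The selection rule of \cite{pfedwn} keeps only links with a small error probability, so we assume $q_m\ge1/2$. Our packets contain three vectors and an integer. Our lower bound also covers lossless packets of unlimited size.

A \emph{$B$-bit protocol} may use a shared random seed. For each seed and each neighbor, the record of everything that neighbor receives, including arrival times, must lie in a fixed set of at most $2^B$ elements. These messages may come from any client. A protocol is \emph{one-way} if $B=0$. With its weights fixed, pFedWN is one-way.

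\section{Problem Formulation and Proposed Solution}\label{sec:main}
\subsection{PFL Problem Formulation}
The target outputs a model $\hat\omega$. We seek the smallest worst-case error under the following assumptions, whose parameters are known.
\begin{itemize}
\item \textbf{Assumption 1} (Smoothness). \emph{Every $\nabla f_m$ is $L$-Lipschitz.}
\item \textbf{Assumption 2} (Noise). \emph{$\E G_m(x)=\nabla f_m(x)$ and $\E\|G_m(x)-\nabla f_m(x)\|^2\le\sigma_m^2$, where $\sigma_m>0$.}
\item \textbf{Assumption 3} (Strong convexity). \emph{Every $f_m$ is $\mu$-strongly convex.} When this is dropped, $\mu$ denotes $L/2$.
\item \textbf{Assumption 4} (Heterogeneity). \emph{The loss $f_0$ has a stationary point $\omega^*\in\Ball(0,D)$ such that}
\[
\|\nabla f_m(\omega^*)\|\le\mu R_m\quad(1\le m\le M),\qquad
\sup_x\Big\|\nabla f_0(x)-\sum_m\pi_m\nabla f_m(x)\Big\|\le\mu\rho ,
\]
\emph{where $\pi\in\Delta_M$ and $\rho\in[0,\infty]$.}
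\end{itemize}
Assumptions 1--3 are those of \cite[Theorem 1]{pfedwn}. Any instance satisfying them also satisfies Assumption 4 for suitable parameters. The value $\rho=0$ is the mixture hypothesis of \cite{pfedwn}, while $\rho=\infty$ imposes no mixture structure.

Put $\kappa=L/\mu$, $R_0=0$, and
\[
r_0=\frac{\sigma_0}{\mu\sqrt{ET}},\qquad r_m=\frac{\sigma_m}{\mu\sqrt T}\ \ (m\ge1),\qquad a_m=R_m+r_m,\qquad \gamma=e^{-1/(24\kappa)},\qquad\delta=D\gamma^T .
\]
Then $s_m^{d+2}=a_m^dr_m^2$ and $s_m\le a_m$. We assume throughout that
\begin{equation}\label{eq:norm}
\mu R_m\le\sigma_m,\qquad \max\{R_m,r_m\}\le D\qquad(1\le m\le M).
\end{equation}
The first condition says that the noise in a single gradient is at least the dissimilarity. Enlarging $\sigma_m$ and $D$ always achieves \eqref{eq:norm}. The upper bounds thus cover every instance, and the optimality claims concern parameters satisfying \eqref{eq:norm}.

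For $w\in\Delta_M$ and $p=(d+2)/(d+1)$, let $f_w=\sum_mw_mf_m$ and define
\[
b(w)=\min_{\lambda\ge0}\Big\{\lambda\rho+\sum_m|w_m-\lambda\pi_m|R_m\Big\},\qquad
S(w)=\Big(\sum_m(w_ms_m)^p\Big)^{1/p},
\]
with $0\cdot\infty=0$. Writing $w=\lambda\pi+(w-\lambda\pi)$ and using Assumption 4 gives
\begin{equation}\label{eq:bias}
\|\nabla f_w(\omega^*)\|\le\mu\, b(w).
\end{equation}
We choose the weights by solving the convex program $\Lambda=\min_w\{b(w)+S(w)\}$ of \eqref{eq:Lambda}.

\subsection{Proposed Probing and Aggregation Methodology}
Each neighbor first trains a local model, which we call its \emph{anchor}.

\begin{lemma}\label{lem:anchor}
Under Assumptions 1--4, each client $0\le m\le M$ can compute alone, in $\lfloor T/2\rfloor$ rounds, a point $c_m$ with
\[
\Prob\big(\|c_m-\omega^*\|>\tau(a_m+\delta)\big)\le C\tau^{-4}\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\textbf{Probing.} In a probing round, neighbor $m$ draws a scale $J\ge0$ with $\Prob(J=j)=2^{-j-1}$. It draws $X$ uniformly from $\Ball(c_m,2^Ja_m)$ and broadcasts $(c_m,J,X,G_m(X))$. The random scale keeps the neighbor useful even when its anchor is far from $\omega^*$.

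\textbf{Gradient estimation.} Suppose the target wants $\nabla f_m(x)$. Let $j\ge0$ be the least integer with $x\in\Ball(c_m,2^ja_m)$. For $\theta\in(0,1]$, the window $W=(1-\theta)x+\theta\,\Ball(c_m,2^ja_m)$ lies in this ball and has a fraction $\theta^d$ of its volume. From a block of $n$ probing rounds, the target computes
\begin{equation}\label{eq:est}
\hat g_m(x)=\frac{2^{j+1}}{nq_m\theta^d}\sum_{t\in\text{block}}\mathbf 1\{\text{packet $t$ arrives},\ J_t=j,\ X_t\in W\}\,G_m(X_t).
\end{equation}
This uses only delivered packets. We write $\operatorname{Var}Y=\E\|Y-\E Y\|^2$.

\begin{lemma}\label{lem:probe}
Let Assumptions 1, 2 and 4 hold, with $\mu R_m\le\sigma_m$. Fix $c_m$ and $x$, and put $\chi=1+(\|c_m-\omega^*\|+\|x-\omega^*\|)/a_m$. Then
\[
\|\E\hat g_m(x)-\nabla f_m(x)\|\le4L\theta a_m\chi,\qquad
\operatorname{Var}\hat g_m(x)\le296\,L^2r_m^2\theta^{-d}\chi^3\,T/n .
\]
\end{lemma}

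\textbf{Window assignment.} Each neighbor gets its own window size. Omit the neighbors with $w_m=0$, write $S=S(w)$, and set
\[
\beta_m=(w_ms_m/S)^p,\qquad\theta_m=(s_m/a_m)\,\beta_m^{1/(d+2)}\le1 .
\]
Since $w_ms_m=S\beta_m^{(d+1)/(d+2)}$, we have
\begin{equation}\label{eq:balance}
\sum_m\beta_m=1,\qquad w_ma_m\theta_m=S\beta_m,\qquad w_m^2r_m^2\theta_m^{-d}=S^2\beta_m .
\end{equation}
Thus the same quantity $S$ controls the bias and the standard deviation of $\hat g=\sum_mw_m\hat g_m$.

\medskip
\noindent\textbf{Algorithm 1} (Probe and replay, with weights $w$).
\begin{enumerate}
\item Multiply each neighbor's $R_m$ and $\sigma_m$ by $1+\delta/a_m$. Below, $a_m$, $S$ and $\theta_m$ are computed from these padded values.
\item The neighbors compute their anchors and then probe for $\lceil T/2\rceil$ rounds.
\item Let $\star$ be a neighbor with the smallest $a_m$, and let $K=a_\star/(\kappa S)$. If no packet from $\star$ arrives, output $0$. Otherwise, if $K<K_0$, output $c_\star$. Here $K_0$ is a universal constant.
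\item Let $N=\min\{\lfloor T/4\rfloor,\lceil8\kappa\ln K\rceil\}$. Take disjoint blocks of probing rounds, of sizes $n_i=\lceil\kappa T/(4(\kappa+i)^2)\rceil$ for $1\le i\le N$.
\item Let $\Pi$ be the projection onto $\Ball(c_\star,Ka_\star)$, and set $x_N=c_\star$. For $i=N,\dots,1$, compute $\hat g(x_i)$ from block $i$ and set $x_{i-1}=\Pi(x_i-\hat g(x_i)/L)$. Output $x_0$.
\end{enumerate}
The blocks fit because $\sum_in_i\le N+T/4\le T/2$. Given $w$, the replay inspects each packet at most once. The broadcasts do not depend on $w$, so they serve all targets for which the bounds $D$ and $R_m$ are valid.

\subsection{Convergence Analysis}
\subsubsection{Strongly Convex Loss Functions}
Our first result improves on \cite[Theorem 1]{pfedwn}.

\begin{theorem}\label{thm:sc}
Under Assumptions 1--4, for every $w\in\Delta_M$, Algorithm 1 satisfies
\[
\E\|\hat\omega-\omega^*\|^2\le C\big(\kappa^2D^2\gamma^T+b(w)^2+\kappa^2S(w)^2\big).
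\]
If the target outputs its own anchor when $r_0\le\kappa\Lambda$, and otherwise runs Algorithm 1 with a minimizer of \eqref{eq:Lambda}, then
\[
\E\|\hat\omega-\omega^*\|^2\le C\kappa^2D^2\gamma^T+C\min\{r_0^2,\kappa^2\Lambda^2\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sc}.\end{proof}

\subsubsection{Non-Convex Loss Functions}
A neighbor's local solution may now be unrelated to $\omega^*$. We therefore put all anchors at the origin and take $R_m=D$. This can be arranged, together with \eqref{eq:norm}, by enlarging the parameters.

\begin{theorem}\label{thm:nc}
Let Assumptions 1, 2 and 4 hold with $R_m=D$ for all neighbors, and let $f_0(0)-\inf f_0\le F$. If $T\ge k:=\lceil9(d+2)+8\ln(MT)\rceil$, then a one-way protocol achieves
\[
\E\|\nabla f_0(\hat\omega)\|^2\le C\min\Big\{\frac{LF}{ET}+\sigma_0\sqrt{\frac{LF}{ET}},\ \ L^2\Lambda^2\,[\ln(eMT)]^{\frac2{d+2}}\Big\}.
\]
\end{theorem}
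\begin{proof}See Appendix~\ref{app:nc}.\end{proof}
The first term is the known rate of SGD \cite{gl}, and the second is the gain from listening. The logarithmic factor is bounded once $d\ge\ln\ln(eMT)$.

\subsection{Optimality and the Value of Feedback}
The lower bound uses the condition
\begin{equation}\label{eq:cons}
\pi_mR_m\le\rho+\sum_{l\ne m}\pi_lR_l\qquad(1\le m\le M).
\end{equation}
At most one index can violate it. By the triangle inequality in Assumption 4, that $R_m$ can be lowered until \eqref{eq:cons} holds, without changing the class of instances.

\begin{theorem}\label{thm:lb}
Let $\kappa\ge2$ and let \eqref{eq:cons} hold. For every $B$-bit protocol, some instance satisfying Assumptions 1--4 has
\[
\mu^{-2}\,\E\|\nabla f_0(\hat\omega)\|^2\ \ge\ \E\|\hat\omega-\omega^*\|^2\ \ge\ c\min\big\{r_0^2,\ 4^{-B/(d+2)}\Lambda^2\big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lb}.\end{proof}

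Hence, once $T\ge48\kappa\ln(D/\min\{r_0,\Lambda\})$, Theorems~\ref{thm:sc} and~\ref{thm:lb} give
\[
c\min\{r_0,\Lambda\}^2\ \le\ \inf_{\text{one-way}}\ \sup_{\text{instances}}\E\|\hat\omega-\omega^*\|^2\ \le\ C\kappa^2\min\{r_0,\Lambda\}^2 .
\]
The hard instances also belong to the non-convex class if $F\ge LD^2/2$. In that case, Theorem~\ref{thm:nc} is optimal up to its logarithmic factor whenever $\Lambda\le r_0$ and \eqref{eq:cons} holds with $R_m=D$.

Call a network \emph{balanced} if $M\ge2$, $\pi$ is uniform, $\rho=0$, $R_m=R$ for all neighbors, and $r_m=r$ for all clients. Uniform weights give $b=0$, and they minimize $S$ by H\"older's inequality. Therefore
\begin{equation}\label{eq:bal}
\Lambda^2=V^2Q^{2d/(d+2)},\qquad\text{where }V=r/\sqrt M,\quad Q=(R+r)/V .
\end{equation}
Linear speedup means a squared error of order $V^2$.

\begin{theorem}\label{thm:fb}
Consider balanced networks under Assumptions 1--4, with $\kappa\ge2$ and error-free feedback. Let $c$ be the constant of Theorem~\ref{thm:lb}, and let $C_\kappa$ denote constants depending only on $\kappa$.
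\begin{enumerate}
\item If a $B$-bit protocol has worst-case squared error at most $AV^2$, and $M>A/c$, then $B\ge d\log_2Q-\frac{d+2}2\log_2(A/c)$.
\item If $T\ge C_\kappa\ln^2(2D/V)$, then some protocol has squared error at most $C_\kappa V^2$ while the target broadcasts at most $C_\kappa d\log_2Q$ bits in total.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fb}.\end{proof}
For $R=0$, the required feedback is thus $\Theta(d\log M)$ bits, however long training lasts.

\section{Evaluation on Example Networks}\label{sec:ex}
The comparisons below are analytical, with $\kappa$ fixed.

\textbf{The floor of pFedWN is real.} Let $d=2$, $L=2\mu$ and $v=(1,1)/\sqrt2$. Give half of the neighbors each of the losses
\[
\mu\big(\tfrac12x_1^2+x_2^2-R\langle v,x\rangle\big),\qquad\mu\big(x_1^2+\tfrac12x_2^2+R\langle v,x\rangle\big).
\]
The target's loss is their uniform mixture $\frac34\mu\|x\|^2$. Both neighbor optima have component $R/4$ along $(1,-1)/\sqrt2$. Run \eqref{eq:pfedwn} with any fixed weights, $\alpha\in[0,1)$ and step size $\eta\in(0,1/L]$. By linearity, the mean of this component of $\omega_0$ tends to
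\[
\frac{(1-\alpha)R/4}{1-\alpha(1-3\eta\mu/2)^E}\ge\frac{(1-\alpha)R}4 .
\]
In contrast, for equal noise levels $\sigma$ and $R\ge r$, Algorithm 1 has squared error $\mathcal O\big((R^d\sigma^2/(\mu^2MT))^{2/(d+2)}\big)$ after the burn-in. It needs no target data to achieve this.

\textbf{Unbalanced data.} If all $R_m=0$, H\"older's inequality gives
\[
\Lambda=\Big(\sum_mr_m^{-(d+2)}\Big)^{-1/(d+2)},\qquad w_m\propto\sigma_m^{-(d+2)} .
\]
These weights favor accurate neighbors more strongly than inverse-variance weights do. With equal noise, the optimal speedup in squared error is $\Theta(M^{2/(d+2)})$. For $d=1$ it is $M^{2/3}$. So without further regularity, no one-way method can guarantee the linear speedup that averaging fails to deliver in \cite{spir}.

\textbf{Large models.} By \eqref{eq:norm}, $a_m\le2\sqrt T\,r_m$, so $\Lambda\ge(4MT)^{-1/(d+2)}\min_{m\ge1}a_m$. When $d\ge\ln(4MT)$, adopting the anchor of the client with the smallest $a_m$ is therefore optimal up to a constant. Any larger worst-case gain requires feedback.

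\section{Conclusion}\label{sec:con}
We replaced the error floors of pFedWN by vanishing rates and found the minimax rate of one-way PFL for strongly convex losses. The results concern stochastic gradient oracles with known parameter bounds, and the universal constants are large and unoptimized. The sharp dependence on $\kappa$ remains open. So do the rate at intermediate feedback budgets and the non-convex rate when $\Lambda>r_0$. Our non-convex protocol searches up to $3^dMT$ points, and a faster search would be useful.

\appendices
\section{Proofs of the Lemmas}
We use two elementary facts.

\emph{Contraction.} Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\eta\le1/L$. Then $x\mapsto x-\eta\nabla f(x)$ is the gradient of a convex $(1-\eta\mu)$-smooth function, so it is $(1-\eta\mu)$-Lipschitz.

\emph{Best of three.} Take three independent vectors, each with mean square distance at most $v^2$ from a point $y$. Let $Y$ be a member of the closest pair. Suppose two of the vectors lie within $\tau$ of $y$. Then the closest pair contains one of them and has length at most $2\tau$, so $\|Y-y\|\le3\tau$. Markov's inequality and a union bound over pairs give
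\begin{equation}\label{eq:three}
\Prob(\|Y-y\|>3\tau)\le3(v/\tau)^4 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
The minimizer $\omega_m^*$ of $f_m$ satisfies $\|\omega_m^*-\omega^*\|\le R_m$, so $\|\omega_m^*\|\le2D$. The target averages its $E$ queries in each round. Every client then has one gradient per round with variance at most $\mu^2Tr_m^2$. By contraction, an SGD step of size $\eta\le1/L$ takes the mean square distance to $\omega_m^*$ from $e$ to at most $(1-\eta\mu)^2e+\eta^2\mu^2Tr_m^2$.

Let $n=\lfloor T/12\rfloor\ge T/24$. Starting from $0$, take $n$ steps of size $1/L$. The resulting mean square distance is $e_0\le4\delta^2+Tr_m^2/\kappa$. Next take steps of size $1/(\mu(\kappa+t))$ for $t=1,\dots,n$. These satisfy $(\kappa+t)^2e_t\le(\kappa+t-1)^2e_{t-1}+Tr_m^2$. Hence
\[
e_n\le4\delta^2+Tr_m^2/(\kappa+n)\le4\delta^2+24r_m^2 .
\]
Make three independent runs, using $6n\le\lfloor T/2\rfloor$ rounds, and let $c_m$ be the best of three. The claim follows from \eqref{eq:three} and $\|\omega_m^*-\omega^*\|\le R_m$.
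\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Minimality of $j$ gives $2^j\le2\chi$. Each indicator in \eqref{eq:est} equals one with probability $P=q_m2^{-j-1}\theta^d\ge\theta^d/(8\chi)$. Thus $\E\hat g_m(x)$ is the average of $\nabla f_m$ over $W$. Every point of $W$ is within $2\theta\,2^ja_m\le4\theta a_m\chi$ of $x$, which proves the bias bound.

For $X\in W$ we have $\|X-\omega^*\|\le2^ja_m+\|c_m-\omega^*\|\le(3\chi-1)a_m$. Hence $\|\nabla f_m(X)\|\le3La_m\chi$. The condition $\mu R_m\le\sigma_m$ gives $a_m\le2\sqrt T\,r_m$, so
\[
\E\big[\|G_m(X)\|^2\mid X\big]\le\sigma_m^2+9L^2a_m^2\chi^2\le37L^2Tr_m^2\chi^2 .
\]
The $n$ terms in \eqref{eq:est} are independent, so the variance is at most $37L^2Tr_m^2\chi^2/(nP)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}
\emph{Reductions.} Let $b=b(w)$ be computed from the original parameters. Padding preserves the hypotheses of Lemma~\ref{lem:probe}. It replaces $a_m$ by $a_m+\delta\le3D$. It increases each $s_m$ by $\delta s_m/a_m\le\delta$, and so increases $S$ by at most $\delta$. It therefore suffices to prove the first bound with the padded $S$, and we use padded values from now on.

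The target hears nothing from $\star$ with probability at most $2^{-T/2}$. This contributes at most $D^2\gamma^T$ to the risk. On the complement, the algorithm agrees with an idealized version that is always given $c_\star$. We bound the unconditional risk of that version.

Put $\xi_m=1+\|c_m-\omega^*\|/a_m$ and $\Xi=\sum_m\beta_m\xi_m^3\ge1$. Integrating the tail in Lemma~\ref{lem:anchor} gives
\begin{equation}\label{eq:mom}
\E\,\Xi\le C,\qquad\E\|c_\star-\omega^*\|^2\le Ca_\star^2,\qquad
\E\big[\|c_\star-\omega^*\|^2\mathbf 1\{\|c_\star-\omega^*\|>Ka_\star\}\big]\le Ca_\star^2/K^2 .
\end{equation}
If $K<K_0$, the risk is at most $Ca_\star^2\le CK_0^2\kappa^2S^2$, as required. So let $K\ge K_0$. On the event $\|c_\star-\omega^*\|>Ka_\star$, the output lies within $2\|c_\star-\omega^*\|$ of $\omega^*$. By \eqref{eq:mom}, this event contributes at most $C\kappa^2S^2$.

\emph{One step.} Condition on anchors for which $\omega^*\in\Ball(c_\star,Ka_\star)$. Block $i$ is then independent of $x_i$, and the neighbors' estimates are independent given $x_i$. Condition also on $x_i$, and put $\ell=\|x_i-\omega^*\|\le2Ka_\star$. In Lemma~\ref{lem:probe} we have $\chi\le\xi_m+\ell/a_\star$. Using \eqref{eq:balance} and $S/a_\star=1/(\kappa K)$, we get
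\[
\frac{\|\E\hat g(x_i)-\nabla f_w(x_i)\|}L\le4S\,\Xi^{1/3}+\frac{4\ell}{\kappa K},\qquad
\frac{\operatorname{Var}\hat g(x_i)}{L^2}\le1184\,\frac T{n_i}\Big(S^2\Xi+\frac{2\ell^2}{\kappa^2K}\Big).
\]
Take $K_0\ge8$. Contraction for $f_w$ and \eqref{eq:bias} yield
\[
\|x_i-\E\hat g(x_i)/L-\omega^*\|\le\Big(1-\frac1{2\kappa}\Big)\ell+\frac1{2\kappa}\big(2b+8\kappa S\,\Xi^{1/3}\big).
\]
By convexity, the square of the right side is at most $(1-\frac1{2\kappa})\ell^2+\frac C\kappa(b^2+\kappa^2S^2\Xi)$.

Next, $T/n_i\le4\kappa(1+i/\kappa)^2\le4\kappa(2+8\ln K)^2$. The coefficient of $\ell^2$ in the variance bound is therefore at most $9472(2+8\ln K)^2/(\kappa K)$. Choose $K_0$ so that this is at most $1/(4\kappa)$ for all $K\ge K_0$. The projection does not increase the distance to $\omega^*$. Hence $e_i=\E[\|x_i-\omega^*\|^2\mid\text{anchors}]$ satisfies
\[
e_{i-1}\le\Big(1-\frac1{4\kappa}\Big)e_i+\frac C\kappa\Big(1+\frac i\kappa\Big)^2\big(b^2+\kappa^2S^2\Xi\big).
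\]

\emph{Unrolling.} We have $\sum_{i\ge1}(1-\frac1{4\kappa})^{i-1}(1+i/\kappa)^2\le C\kappa$. Also $e^{-N/(4\kappa)}\le K^{-2}+\gamma^T$, because $\lfloor T/4\rfloor\ge T/6$. Thus
\[
e_0\le(K^{-2}+\gamma^T)\|c_\star-\omega^*\|^2+C(b^2+\kappa^2S^2\Xi).
\]
Taking expectations and using \eqref{eq:mom} proves the first bound. The second follows because Lemma~\ref{lem:anchor} gives $\E\|c_0-\omega^*\|^2\le C(r_0^2+\delta^2)$. \qed

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
A random iterate of SGD on $f_0$, run for $n=ET$ steps with a suitable constant step size, has expected squared gradient at most $C(LF/n+\sigma_0\sqrt{LF/n})$ \cite{gl}. Both terms in the theorem are known in advance, so it remains to attain the second. Let $w$ minimize \eqref{eq:Lambda}, and write $b=b(w)$ and $S=S(w)$.

\emph{From $f_w$ to $f_0$.} We claim that
\begin{equation}\label{eq:transfer}
\|\nabla f_0(x)\|\le2\|\nabla f_w(x)\|+10\mu b\qquad\text{for }x\in\Ball(0,D).
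\end{equation}
On this ball, $\|\nabla f_0\|\le4\mu D$ and $\|\nabla f_m\|\le5\mu D$. Let $\lambda$ attain the minimum defining $b$. Then $\|\nabla f_w(x)-\lambda\nabla f_0(x)\|\le5\mu b$, which gives \eqref{eq:transfer} if $\lambda\ge1/2$. If $\lambda<1/2$, then $b\ge(1-\lambda)D\ge D/2$, and \eqref{eq:transfer} follows from $\|\nabla f_0\|\le4\mu D$.

\emph{Protocol.} All neighbors probe in every round, with $c_m=0$. Form $k$ blocks of $n=\lfloor T/k\rfloor\ge T/(2k)$ rounds, and put $\zeta=k^{1/(d+2)}$. In each block, use \eqref{eq:est} with $\theta=\zeta\theta_m$ if this is at most one, and set $\hat g_m=0$ otherwise. Let $\mathcal N\subset\Ball(0,D)$ be an $S$-net with at most $(1+2D/S)^d$ points. Output a point of $\mathcal N$ that minimizes the median of $\|\hat g(x)\|$ over the blocks.

\emph{Analysis.} For $x\in\mathcal N$, Lemma~\ref{lem:probe} applies with $\chi\le4$. Each $\hat g_m$ has bias at most $16L\zeta\theta_ma_m$. This also holds for the estimates set to zero, since $\|\nabla f_m(x)\|\le5\mu D$. By \eqref{eq:balance},
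\[
\E\|\hat g(x)-\nabla f_w(x)\|^2\le CL^2S^2(\zeta^2+k\zeta^{-d})=2CL^2\zeta^2S^2 .
\]
So each block has error at most $CL\zeta S$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $CL\zeta S$ of $\|\nabla f_w(x)\|$ except with probability $e^{-k/8}$.

From \eqref{eq:norm} and $R_m=D$ we get $s_m\ge DT^{-1/(d+2)}$, so $S\ge D(MT)^{-1/(d+2)}$. Therefore $(1+2D/S)^{d+2}\le3^{d+2}MT\le e^{k/8}$. The probability that some median on $\mathcal N$ is inaccurate is thus at most $(S/2D)^2$. This event contributes at most $L^2S^2$.

Otherwise, compare $\hat\omega$ with a net point within $S$ of $\omega^*$. By \eqref{eq:bias}, $\|\nabla f_w(\hat\omega)\|\le\mu b+CL\zeta S$. Now apply \eqref{eq:transfer}. Since $k\le10(d+2)\ln(eMT)$, we have $\zeta^2\le C[\ln(eMT)]^{2/(d+2)}$, which finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
We move the target's optimum by changing each neighbor's loss inside a small ball that the neighbor rarely queries. Replace $\rho$ by $\min\{\rho,\sum_m\pi_mR_m\}$. This can only shrink the class, and it preserves \eqref{eq:cons}. By \eqref{eq:dual} below, it also preserves $\Lambda$.

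\emph{Step 1: Sizes of the changes.} Linear programming duality and H\"older's inequality give
\begin{equation}\label{eq:dual}
b(w)=\max\{\langle w,u\rangle:|u_m|\le R_m,\ \langle\pi,u\rangle\le\rho\},\qquad
S(w)=\max\Big\{\langle w,v\rangle:\sum_m|v_m/s_m|^{d+2}\le1\Big\}.
\end{equation}
By the minimax theorem, some feasible $u,v$ satisfy $u_m+v_m\ge\Lambda$ for all $m$. Replace $u_m$ by $\min\{u_m,\Lambda\}$. If now $\langle\pi,u\rangle<0$, shrink the negative entries toward zero until $\langle\pi,u\rangle=0$. Finally, replace $v_m$ by $\Lambda-u_m$, which lies in $[0,|v_m|]$. We obtain
\begin{equation}\label{eq:uv}
u_m+v_m=\Lambda,\quad|u_m|\le R_m,\quad0\le\langle\pi,u\rangle\le\rho,\quad v_m\ge0,\quad\sum_m(v_m/s_m)^{d+2}\le1 .
\end{equation}

\emph{Step 2: Offsets that respect the mixture.} Each of the numbers $\rho,\pi_1R_1,\dots,\pi_MR_M$ is at most half of their sum $\Sigma$. Some subfamily therefore has its sum in $[\Sigma/3,2\Sigma/3]$. To find it, take a single term of size at least $\Sigma/3$ if one exists, and otherwise add terms until the sum reaches $\Sigma/3$. Give the subfamily and its complement opposite signs, and scale the larger sum by a factor in $[1/2,1]$ so that the two cancel. After dividing by $8$, we obtain real numbers $o_m$ with
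\[
R_m/16\le|o_m|\le R_m/8,\qquad|\langle\pi,o\rangle|\le\rho/8 .
\]

\emph{Step 3: Two instances.} Let $\mathbf e$ be the first coordinate vector and $\psi(x)=x_1(1-\|x\|^2)_+^2$. This function is continuously differentiable and vanishes outside the unit ball. Inside the ball,
\begin{align*}
\nabla\psi(x)&=(1-\|x\|^2)\big[(1-\|x\|^2)I-4xx^\top\big]\mathbf e,\\
\nabla^2\psi(x)&=8x_1xx^\top-4(1-\|x\|^2)(\mathbf ex^\top+x\mathbf e^\top+x_1I).
\end{align*}
Hence $\nabla\psi(0)=\mathbf e$ and $\|\nabla\psi\|\le1$. Also $\|\nabla^2\psi(x)\|\le12\|x\|-4\|x\|^3\le8$, so $\nabla\psi$ is $8$-Lipschitz.

Set $\nu=3\mu/2$, $\varepsilon=\frac1{1900}\min\{2^{-B/(d+2)},r_0/\Lambda\}$ and $h=\varepsilon\Lambda$. Since $\Lambda\le R_1+s_1\le3D$, we have $h\le D/2$. For $z,U\in\R^d$, put $z'=z+h\mathbf e$ and
\[
\phi_m(x)=24\nu\varepsilon^2v_m^2\,\psi\Big(\frac{x-z'}{24\varepsilon v_m}\Big),
\]
with $\phi_m=0$ if $v_m=0$. The gradient of $\phi_m$ is $(\mu/2)$-Lipschitz, has norm at most $\nu\varepsilon v_m$, and equals $\nu\varepsilon v_m\mathbf e$ at $z'$. Define
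\begin{align*}
f_m(x)&=\tfrac\nu2\|x-z-o_mU\|^2,& f_0(x)&=\tfrac\nu2\|x-z\|^2,\\
f_m'(x)&=f_m(x)-\phi_m(x),& f_0'(x)&=f_0(x)-\textstyle\sum_m\pi_m\phi_m(x)-\nu\varepsilon\langle\pi,u\rangle x_1 .
\end{align*}
All these losses are $\mu$-strongly convex and $2\mu$-smooth. By \eqref{eq:uv}, the minimizers of $f_0$ and $f_0'$ are $z$ and $z'$, and $\|\nabla(f_0-f_0')\|\le\nu h$ everywhere. Moreover,
\[
\nabla f_m'(z')=\nu(\varepsilon u_m\mathbf e-o_mU),\qquad
\nabla f_0'-\sum_m\pi_m\nabla f_m'=\nu\big(\langle\pi,o\rangle U-\varepsilon\langle\pi,u\rangle\mathbf e\big).
\]
The same identities with $\varepsilon=0$ hold for the unprimed losses. So both instances satisfy Assumption 4 whenever $\|z\|\le D/2$ and $\|U\|\le2$.

In both instances, neighbor $m$ has additive noise $N(0,\sigma_m^2I/d)$. The target's noise at $x$ is $\sigma_0Z\,\nabla(f_0-f_0')(x)/(\nu h)$, with a fresh $Z\sim N(0,1)$. Assumption 2 then holds.

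\emph{Step 4: Divergence.} Let $P$ and $P'$ be the laws of the whole execution in the two instances. At a target query, changing the instance amounts to shifting $Z$ by $\nu h/\sigma_0$. Let $X_{m,t}$ be the queries of neighbor $m$. The chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|P')\le\frac{9h^2}{8r_0^2}+\sum_m\frac{9d\varepsilon^2v_m^2}{8r_m^2}\cdot\frac1T\sum_{t=1}^TP\big(\|X_{m,t}-z'\|\le24\varepsilon v_m\big).
\end{equation}
We average this over independent $z\sim N(0,D^2I/(16d))$ and $U\sim N(0,I/d)$.

Under $P$, the responses of neighbor $m$ are $\nu(X_{m,t}-Y_{m,t})$. Here $Y_{m,t}=z+o_mU+\sigma_mZ_{m,t}/(\nu\sqrt d)$, with independent standard Gaussian vectors $Z_{m,t}$. Given $Y_m=(Y_{m,t})_{t\le T}$, the vector $z$ is Gaussian with covariance $\tau_m^2I/d$, where
\[
\tau_m^{-2}=\frac{16}{D^2}+\frac1{o_m^2+4r_m^2/9}\le\frac{64+512}{a_m^2}=\Big(\frac{24}{a_m}\Big)^2 .
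\]
Bound its density by its maximum and use $\Gamma(d/2+1)\ge(d/(2e))^{d/2}$. This shows that any ball of radius $\ell$ has conditional probability at most $(\sqrt e\,\ell/\tau_m)^d$.

Fix the seed. For each possible record of received messages, the query that neighbor $m$ would make in round $t$ is a function of $Y_m$ alone. The actual query is one of these at most $2^B$ points. By a union bound, each probability in \eqref{eq:kl} has average at most $2^B(950\,\varepsilon v_m/a_m)^d$. Using $a_m^dr_m^2=s_m^{d+2}$ and \eqref{eq:uv},
\[
\E_{z,U}\,\mathrm{KL}(P\|P')\le\frac{9h^2}{8r_0^2}+\frac98\,d\,950^d\,2^B\varepsilon^{d+2}\le\frac98\cdot\frac{1+d2^{-d}}{1900^2}<\frac18 .
\]

\emph{Step 5: Conclusion.} By Markov's inequality, each of the events $\|z\|>D/2$, $\|U\|>2$ and $\mathrm{KL}>1/2$ has probability at most $1/4$. Fix $(z,U)$ outside all three. Both instances are then admissible, and Pinsker's inequality gives $\mathrm{TV}(P,P')\le1/2$. Since $\|z-z'\|=h$,
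\[
P(\|\hat\omega-z\|\ge h/2)+P'(\|\hat\omega-z'\|\ge h/2)\ge1/2 .
\]
One of the two instances therefore has $\E\|\hat\omega-\omega^*\|^2\ge h^2/16$. The gradient bound follows from strong convexity. \qed

\section{Proof of Theorem~\ref{thm:fb}}\label{app:fb}
\emph{Part 1.} Since $M>A/c$, we have $cr_0^2>AV^2$. Theorem~\ref{thm:lb} and \eqref{eq:bal} then force $c\,4^{-B/(d+2)}Q^{2d/(d+2)}\le A$. Taking logarithms gives the claim.

\emph{Part 2.} Put $a=R+r$ and $H=Q^2a=Q^3V$. Note that $2\le M\le Q^2$ and $Q\le2D/V$. The condition on $T$ gives $\delta\le a$. All clients first compute their anchors.

\emph{A common starting point.} Fix a maximal $H$-separated subset of $\R^d$. By a volume comparison, it can be colored greedily with $13^d$ colors so that points within $6H$ of each other get different colors. The target picks a point of the set nearest to $c_0$ and broadcasts its color. Each neighbor picks the point of that color nearest to its own anchor.

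Suppose all anchors are within $H$ of $\omega^*$. The target's point is then within $2H$ of $\omega^*$ and within $3H$ of every anchor, so every neighbor recovers it.

\emph{Descent.} Let $\ell_i=V(1-\frac1{2\kappa})^{-i}$, and let $N$ be the least integer with $\ell_N\ge2H$. Then $N\le C_\kappa\ln Q$ and $\ell_N\le4H$. Call the starting point $x_N$. Stage $i=N,\dots,1$ uses three blocks of
\[
n_i=\lfloor T/(24N)\rfloor+\lfloor\kappa T/(8(\kappa+i)^2)\rfloor
\]
rounds, which is at most $T/2$ rounds in total. The condition on $T$ makes the first summand at least one.

In each block the neighbors query $x_i$. The target averages the delivered responses of each neighbor, taking $0$ if there are none, and then averages over the neighbors. Let $\hat g$ be the best of the three block estimates. The target projects $-\hat g/L$ onto $\Ball(0,2\ell_i)$ and rounds it to a fixed $\ell_i/(4\kappa)$-net of that ball. It broadcasts the result, and all clients add it to $x_i$ to obtain $x_{i-1}$. The target outputs $x_0$. Each net needs at most $(1+16\kappa)^d$ points, so the total feedback is at most $C_\kappa d\log_2Q$ bits.

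\emph{Error.} Let $\mathcal F$ be the event that some anchor is farther than $H$ from $\omega^*$, or some neighbor delivers less than a quarter of some block. Lemma~\ref{lem:anchor}, Hoeffding's inequality and the condition on $T$ give
\[
\Prob(\mathcal F)\le C(M+1)Q^{-8}+3NMe^{-\lfloor T/(24N)\rfloor/8}\le CQ^{-6}.
\]
The output is always within $C_\kappa H$ of $c_0$. So $\mathcal F$ contributes at most
\[
C_\kappa H^2Q^{-6}+2\,\E\big[\|c_0-\omega^*\|^2\mathbf 1\{\|c_0-\omega^*\|>H\}\big]\le C_\kappa V^2 .
\]

Now condition on anchors and erasures outside $\mathcal F$. Given the past, the three block estimates of stage $i$ are independent and unbiased for $\nabla f_0(x_i)$. Each has variance at most $4\mu^2V^2T/n_i\le C_\kappa i^2\mu^2V^2$. Say that stage $i$ fails if $\|\hat g-\nabla f_0(x_i)\|>\mu\ell_i/4$. By \eqref{eq:three}, this has probability at most $C_\kappa i^4(V/\ell_i)^4$.

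If $\|x_i-\omega^*\|\le\ell_i$ and stage $i$ does not fail, the projection is inactive and
\[
\|x_{i-1}-\omega^*\|\le\Big(1-\frac1\kappa+\frac1{4\kappa}+\frac1{4\kappa}\Big)\ell_i=\ell_{i-1}.
\]
Without failures, the final distance is therefore at most $V$. If the first failure occurs at stage $i$, the final distance is at most $\ell_i+2\sum_{j\le i}\ell_j\le5\kappa\ell_i$. The conditional mean square error is thus at most
\[
V^2+C_\kappa V^2\sum_{i\ge1}i^4\Big(1-\frac1{2\kappa}\Big)^{2i}\le C_\kappa V^2 .
\]
This proves Part 2. \qed

\end{document}
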